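# Sparse convolution on undirected lattices forces a Weyl group

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cosine transforms of the hexagonal and the FCC lattice are built from Chebyshev polynomials, for which the convolution of two impulses consists of boundedly many impulses. We prove a converse. Consider orthogonal polynomials $P_k$, $k\in\mathbb N^d$, which have leading monomials $x^k$, satisfy recurrences of bounded range, and are permuted by complex conjugation up to scalars. Suppose that each product $P_kP_\ell$ has at most $K$ terms in this basis. Then a Weyl group $W$ of rank $d$ and order at most $K$ determines the possible positions of these terms up to a bounded error. If $K<2|W|$, the $P_k$ are the Chebyshev polynomials of $W$, up to scaling and a polynomial change of variables. The factor $2$ cannot be increased. Among such bases in three variables, the FCC model is the only one with irreducible $W$ and $K<48$.**

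## I. Introduction

Volume data need not be stored on a cubic grid, and every new sampling lattice calls for its own notions of shift, filter and spectrum. Algebraic signal processing obtains them from a basis of polynomials indexed by lattice points. A basis polynomial represents an impulse, and multiplication represents convolution. Chebyshev polynomials lead in this way to the discrete cosine transforms [2]. Their multivariate versions [5] lead to transforms for the hexagonal lattice [3], for the face-centered cubic (FCC) lattice in the work of Seifert, Hüper and Uhl [1], and for general weight lattices [4].

These bases have a property which most orthogonal polynomials lack. The product of the Legendre polynomials of degrees $k$ and $\ell$ has $\min(k,\ell)+1$ terms, so an impulse spreads out when it is shifted far. For Chebyshev polynomials in one variable there are at most two terms. In the FCC model there are at most $24$. The bound comes from a symmetry group that is built into the construction. One would like to know whether a different kind of symmetry, or none at all, could produce a model with this property.

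We show that a bound on the number of terms always produces a Weyl group, within the class of undirected models defined below. No group is given in advance. The recurrence coefficients may vary from point to point, and they need be neither bounded nor positive. We also show that the Chebyshev models are isolated: every other model with the same group needs at least twice as many terms.

The closest earlier converses start from a finite group of integer matrices. Steinberg [6] and Farkas [7] determined when its orbit sums span a polynomial ring. Reichstein [8] proved that their leading exponents form a finitely generated monoid only for reflection groups. Without a given group, Buchstaber, Veselov and Gaifullin [9] classified finitely generated involutive commutative two-valued groups, which correspond to products with two terms of equal weight. Characterizations of the univariate Chebyshev polynomials through sign conditions on products are studied in [10]. Krichever and Novikov [11] constructed bases with boundedly many terms from algebraic curves. Our proof runs in the opposite direction and recovers an algebraic variety from the basis.

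Several tools are borrowed. We use limit operators in the spirit of [12], a dimension argument familiar from the linear Kneser theorem [13], sums of ultrafilters [14], and the Brownawell–Masser theorem on vanishing sums [15].

Section II defines the signal models, and Section III states the theorems. In Section IV we show that a sparse model is algebraic far from its boundary. The Weyl group is constructed as a Galois group in Section V. Section VI characterizes the Chebyshev models, and Section VII applies the results to the FCC lattice.

## II. Undirected signal models

Write $\mathbb N=\{0,1,2,\dots\}$ and $\mathbb C[x]=\mathbb C[x_1,\dots,x_d]$. The unit vectors are $e_1,\dots,e_d$, and $|k|$ is the maximum norm. A basis $(P_k)_{k\in\mathbb N^d}$ of $\mathbb C[x]$ defines a signal model. Its filters and signals are polynomials, and its $z$-transform sends a finitely supported array $(s_k)$ to $\sum s_kP_k$. The variables $x_j$ are the shifts. We say that $P_m$ *occurs* in a polynomial if it has a nonzero coefficient in the expansion of that polynomial.

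**Definition 1.** The basis is an *undirected model* if the following hold.

1. For some monomial order, the leading monomial of each $P_k$ is $x^k$.
2. There is $R\ge1$ such that only $P_m$ with $|m-k|\le R$ occur in $x_jP_k$, for all $j$ and $k$.
3. There is a positive measure $\mu$ on $\mathbb C^d$ for which the $P_k$ are orthogonal, with finite nonzero norms. The complex conjugate of each $P_k$ agrees $\mu$-almost everywhere with a multiple of a basis polynomial.

The model is *$K$-sparse* if at most $K$ basis polynomials occur in each product $P_kP_\ell$.

The first condition underlies the Gröbner basis property used in [1]. The second says that shifts connect only nearby lattice points. The third ensures that the adjoint of a filter is a filter. Its conjugation requirement is automatic for real polynomials and a measure on $\mathbb R^d$.

We take the $P_k$ monic and $\mu$ of mass one, and put $\tau(q)=\int q\,d\mu$. Conjugation defines an antilinear ring involution $q\mapsto\bar q$ of $\mathbb C[x]$, and $\langle q,q'\rangle=\tau(q\bar q')$.

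## III. Weyl groups and generalized Chebyshev polynomials

A *Weyl group* is a finite reflection group in $GL_d(\mathbb R)$ that preserves some lattice of rank $d$. We consider those for which the orthant $\mathbb R^d_{\ge0}$ is a closed chamber. The orbit of $y\in\mathbb R^d$ then meets the orthant in exactly one point $y^+$, and the map $y\mapsto y^+$ is Lipschitz. The simple reflections have the form $s_i(y)=y-y_i\alpha_i$ with linearly independent vectors $\alpha_i$.

Suppose that $W$ preserves $\mathbb Z^d$. Then the $\alpha_i$ are the simple roots of a root system with fundamental weights $e_j$. The Chebyshev polynomials of $W$ are defined by [5]

$$T_k(x_1,\dots,x_d)=\frac1{|W|}\sum_{w\in W}\zeta^{wk},\qquad x_j=\frac1{|W|}\sum_{w\in W}\zeta^{we_j}.$$

They satisfy

$$T_kT_\ell=\frac1{|W|}\sum_{w\in W}T_{(k+w\ell)^+}.\tag{1}$$

They form a $|W|$-sparse undirected model. For the monomial order one takes a refinement of the dominance order, and $\mu$ is the image of Haar measure on the torus $|\zeta_j|=1$. The FCC model of [1] belongs to the Weyl group $S_4$ of $\mathsf{SU}(4)$.

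Our first result says that the shape of (1) is unavoidable.

**Theorem 2.** *Let $(P_k)$ be a $K$-sparse undirected model. There is a unique Weyl group $W$ with chamber $\mathbb R^d_{\ge0}$ such that, for some constant $C$:*

*i) If $P_m$ occurs in $P_kP_\ell$, then $|m-(k+w\ell)^+|\le C$ for some $w\in W$.*

*ii) If $\min_j\ell_j\ge C$ and $\min_jk_j\ge C|\ell|$, then for every $w\in W$ some $P_m$ with $|m-k-w\ell|\le C$ occurs in $P_kP_\ell$.*

*In particular, $|W|\le K$.*

We call $W$ the Weyl group of the model.

**Theorem 3.** *Let $(P_k)$ be a $K$-sparse undirected model with Weyl group $W$, and assume $K<2|W|$. Then $W$ preserves $\mathbb Z^d$, and there are nonzero constants $b_j,c_k$ such that*

$$P_k=c_k\,T_k(b_1P_{e_1},\dots,b_dP_{e_d})\qquad\text{for all }k\in\mathbb N^d.\tag{2}$$

The map $x\mapsto(P_{e_1},\dots,P_{e_d})$ is a polynomial automorphism, because $P_{e_j}$ has leading monomial $x_j$. A model of the form (2) will be called a *Chebyshev model*.

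**Remark 4.** The factor $2$ in Theorem 3 cannot be increased, and the error $C$ in Theorem 2 is needed. Take $d=1$ and a real $\alpha$ with $0<|\alpha|<1$. The Bernstein–Szegő polynomials $Q_0=1$, $Q_k=T_k+\alpha T_{k-1}$ are orthogonal for $d\theta/(1+\alpha^2+2\alpha\cos\theta)$, where $x=\cos\theta$ [16, Sect. 2.6]. For $k>\ell\ge1$ one computes

$$2Q_kQ_\ell=Q_{k+\ell}+\alpha Q_{k+\ell-1}+Q_{k-\ell}+\alpha Q_{k-\ell+1},$$

$$2Q_\ell^2=Q_{2\ell}+\alpha Q_{2\ell-1}+2\alpha Q_1+(1-\alpha^2)Q_0.$$

This model has $K=4=2|W|$ and is not a Chebyshev model. Tensor products with univariate Chebyshev models give such examples in every dimension.

## IV. The model far from its boundary

From now on, $(P_k)$ is a $K$-sparse undirected model.

### A. Limit series

Extend the monomial order to $\mathbb Z^d$. Let $S$ be the set of positive elements with $|s|\le R+1$, and let $\Sigma$ be the monoid generated by $S$. The polynomial $x_jP_k-P_{k+e_j}$ is a combination of the $P_{k+e_j-s}$, $s\in S$. By induction, all exponents of $P_k$ lie in $k-\Sigma$. Hence only $P_m$ with $m\in k+\ell-\Sigma$ occur in $P_kP_\ell$.

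Call $\gamma\in\mathbb R^d$ *admissible* if its coordinates are rationally independent and $\gamma\cdot s>0$ for all $s\in S$. These inequalities define a nonempty open cone, so there are $d$ linearly independent admissible vectors. For admissible $\gamma$, only finitely many $s\in\Sigma$ have $\gamma\cdot s$ below a given bound. We fix one admissible $\gamma$ unless stated otherwise.

Over any field, the formal series whose exponents lie in finitely many translates of $-\Sigma$ form a domain. For a nonzero series $f$, let $\nu(f)\in\mathbb Z^d$ be its leading exponent with respect to $\gamma$, and put $\delta(f)=\gamma\cdot\nu(f)$. Both extend to the fraction field, and $-\delta$ is a valuation.

Let $a$ be a $\mathbb Z^d$-valued function on a set with an ultrafilter. Call $a$ *deep* if all its coordinates tend to $+\infty$ along the ultrafilter. Let $F$ be the corresponding ultrapower of $\mathbb C$, that is, complex functions modulo equality on a member of the ultrafilter. It is an algebraically closed field with a conjugation. We extend $\tau$ linearly and $q\mapsto\bar q$ antilinearly to $F[x]$.

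For $k\in\mathbb Z^d$, take the class in $F$ of each coefficient of $x^{-a}P_{a+k}$. This gives a series $\varphi_k=\varphi^a_k$ with leading term $x^k$ and exponents in $k-\Sigma$. These series are linearly independent over $F$. Let $M=M^a$ be their span. The *support* of $u\in M$ is the set of indices $k$ such that $\varphi_k$ occurs in $u$. The classes of $\langle P_{a+k},P_{a+\ell}\rangle$ define a positive Hermitian form on $M$ for which the $\varphi_k$ are orthogonal.

**Lemma 5.**

*i) $M$ is an $F[x]$-module, and $x_j\varphi_k$ is supported within distance $R$ of $k$. The support of $P_c\varphi_k$ has at most $K$ elements and lies in $k+c-\Sigma$. The coefficient of $\varphi_{k+c}$ is $1$.*

*ii) Series $\varphi_{i_1},\dots,\varphi_{i_s}$ satisfy a nontrivial relation with polynomial coefficients of degree at most $D$ if and only if $P_{a+i_1},\dots,P_{a+i_s}$ do so on a member of the ultrafilter.*

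*iii) The rank of $M$ over $F[x]$ is at most $(2dR)^d$.*

*iv) If $a,b$ are deep for the same ultrafilter, then $M^aM^b\subseteq M^{a+b}$.*

*v) There is a form $g\colon M\times M\to F[x]$ such that, for $q\in F[x]$,*

$$\langle qu,u'\rangle=\tau\big(q\,g(u,u')\big),\qquad g(qu,u')=q\,g(u,u')=g(u,\bar qu').\tag{3}$$

*Proof.* For a fixed polynomial $q$, the expansion of $qP_{a+k}$ uses a fixed finite set of offsets from $a$. It therefore passes to the limit, which gives i). It also shows that both conditions in ii) express the solvability of the same finite linear system.

Suppose that $s$ elements supported in $\{|k|\le\rho\}$ are independent over $F[x]$. Multiply them by the monomials $x^n$ with $0\le n_j<t$. Counting dimensions gives $st^d\le(2\rho+2dRt+1)^d$. Letting $t\to\infty$ proves iii).

The product $P_{a+k}P_{b+\ell}$ has at most $K$ terms $P_{a+b+m_i}$, with $m_i\in k+\ell-\Sigma$. Along the ultrafilter, either $m_i$ is constant or $\gamma\cdot m_i\to-\infty$. Terms of the second kind contribute to no fixed coefficient of the limit series. This proves iv).

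For v), let the coefficient of $P_c$ in $g(\varphi_k,\varphi_\ell)$ be the class of its coefficient in $P_{a+k}\bar P_{a+\ell}$. At most $K$ of these classes are nonzero. Extend $g$ sesquilinearly over $F$. The first identity in (3) holds because $\tau(qP_c)\ne0$ for only finitely many $c$. The other two follow since the pairing $\tau(qq')$ is nondegenerate. ∎

By (3), $g(u,u)\neq0$ for $u\ne0$. Hence the Gram determinant of elements that are independent over $F(x)$ is nonzero.

### B. A limit with uniform bounds

Let $\mathcal D$ be the compact space of ultrafilters on $\mathbb Z^d$ along which the identity map is deep. The group $\mathbb Z^d$ acts on it by translations. Translating by $k$ replaces $\varphi_\ell$ by $x^{-k}\varphi_{k+\ell}$. By Lemma 5 ii), the rank of any $M^a$ depends only on the image of the ultrafilter in $\mathcal D$. Let $r$ be the largest rank.

If $M^a$ has rank $r$, then

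$$L=F(x)\,M^a/\varphi_0$$

is a field of degree $r$ over $F(x)$. Indeed, $L$ contains $1$, and the span of all products of two elements of $L$ lies in $F(x)M^{2a}/\varphi_0^2$. That space has dimension at most $r$. So $L$ is closed under multiplication, and a finite-dimensional domain is a field.

Choose $\mathcal V\in\mathcal D$ of rank $r$. For $\mathcal W\in\mathcal D$, the ultrafilter $\mathcal W+\mathcal V=\lim_{b\to\mathcal W}(b+\mathcal V)$ is the image of a product ultrafilter under addition. It has rank $r$, since $\varphi_0^bM^a\subseteq M^{a+b}$. The map $\mathcal W\mapsto\mathcal W+\mathcal V$ is continuous and commutes with translations. Its image therefore contains a minimal nonempty closed invariant set $Y$, all of whose points have rank $r$.

For indices $i_1,\dots,i_r$ and $H\in\mathbb N$, consider the following conditions on a point of $Y$.

(a) The series $\varphi_{i_1},\dots,\varphi_{i_r}$ are independent over $F(x)$.

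(b) Each $\varphi_{i_j}/\varphi_{i_1}$ is a root of a nonzero polynomial of degree at most $r$ whose coefficients lie in $F[x]$ and have degree at most $H$.

(c) Only $P_c$ with $|c|\le H$ occur in the polynomials $g(\varphi_{i_j},\varphi_{i_{j'}})$.

Conditions (a) and (c) are intersections of clopen conditions. After clearing denominators, (b) asserts that certain finite families of series are dependent over $F$. Its failure is witnessed by a nonzero minor of coefficients, so (b) is closed as well.

These countably many closed sets cover $Y$. By Baire's theorem one of them, say $Z$, has nonempty interior in $Y$. By minimality, finitely many translates of $Z$ cover $Y$.

We fix $\mathcal U\in Z$ for the rest of the paper, together with its $F$, $M$, $L$ and the indices $i_j$. Every point of $\mathbb Z^d$ is within a fixed distance of

$$\Lambda=\{k:k+\mathcal U\in Z\}.$$

Put $f_k=\varphi_k/\varphi_0\in L$, so that $\nu(f_k)=k$.

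Let $\tilde L$ be the Galois closure of $L/F(x)$, with group $G$. Extend $\nu$ to $\tilde L$, with values in $\mathbb Q^d$. Let $X$ be the normalization of $\mathbb P^d_F$ in $\tilde L$. Degrees of divisors on $X$ refer to the pullback of a hyperplane. The *height* of a function is the degree of its polar divisor. A zero or pole is *finite* if it does not lie over the hyperplane at infinity.

We use the following elementary facts.

- On $F(x)$, height is $|G|$ times degree. Sums, products, quotients and conjugates of elements of bounded height have bounded height.
- Elements have bounded height exactly when they satisfy equations over $F[x]$ of bounded degree in all variables. For one direction take characteristic polynomials. For the other, bound the poles of a root by the poles of the coefficients of its monic equation.
- A valuation that is trivial on $F$ takes finitely many values on nonzero elements of bounded height. This is clear for polynomials of bounded degree. In general, two terms of the equation must have equal value.
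- If elements of $L$ of bounded height are dependent over $F(x)$, they satisfy a relation of bounded degree. Their coordinates in a fixed basis are traces, so they have bounded degree, and Cramer's rule applies.

**Lemma 6.**

*i) On any set of pairs $(k,\ell)$, the height of $f_\ell/f_k$ is bounded if and only if $|k-\ell|$ is bounded.*

*ii) The finite zeros and poles of $f_k$, counted with multiplicity, have degree bounded independently of $k$.*

*iii) The module $M$ is finitely generated over $F[x]$.*

*Proof.* Fix $n\in\mathbb Z^d$. At every point of $\mathcal D$, the series $\varphi_n,\varphi_{i_1},\dots,\varphi_{i_r}$ are dependent. By Lemma 5 ii) and compactness, there is always a relation of degree at most some $D(n)$. For $k\in\Lambda$, conditions (a) and (b) thus bound the height of $f_{k+n}/f_{k+i_1}$ in terms of $n$. Every index is close to $\Lambda$, so one direction of i) follows. The other follows by applying $\nu$.

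For $k\in\Lambda$, let $\Delta_k$ be the Gram determinant of the $\varphi_{k+i_j}$ with respect to $g$. It is a nonzero polynomial, of bounded degree by (c). Cramer's rule gives

$$\Delta_kM\subseteq\sum_jF[x]\,\varphi_{k+i_j}.$$

This proves iii). It also bounds the finite poles of $f_\ell/f_k$ uniformly for $k\in\Lambda$ and all $\ell$. By i), the same holds for all $k$. Exchanging $k$ and $\ell$ bounds the zeros, and ii) follows. ∎

### C. Waves

To handle bounded errors we work with sequences. Fix a free ultrafilter on $\mathbb N$. A statement about sequences is understood to hold for *almost all* $n$, meaning on a member of this ultrafilter. We usually omit the index $n$. A quantity that is bounded in this sense along every sequence is uniformly bounded.

For sequences of vectors, write $k\sim\ell$ if $k-\ell$ is bounded. A *wave* is a sequence in $\tilde L^\times$ whose finite zeros and poles, counted with multiplicity, have bounded degree. Waves form a group on which $G$ acts. Two waves are *equivalent*, $u\sim u'$, if $u/u'$ has bounded height. A sum of equivalent waves is zero or is equivalent to them.

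By Lemma 6, $f_k$ is a wave for every sequence $k$, and $f_k\sim f_\ell$ exactly when $k\sim\ell$. A wave equivalent to $f_k$ is said to have *class* $k$. Real vectors used as indices are rounded down.

**Lemma 7.** *A nonempty finite sum of pairwise inequivalent waves is not zero.*

*Proof.* We use the following consequence of [15]. Let $u_1,\dots,u_s$ be nonzero functions on a smooth projective curve of genus $p$ over an algebraically closed field of characteristic zero. Suppose that together they have $N$ distinct zeros and poles, that their sum vanishes, and that no proper nonempty subsum vanishes. Then each $u_i/u_j$ has degree at most $s^2(N+2p)$.

Given a vanishing sum of waves, pass to a minimal vanishing subsum. For each $n$, restrict it to the preimage in $X$ of a general line. By Bertini's theorems this is a smooth connected curve, whose genus does not depend on $n$. For a general line, no new subsum vanishes and heights become degrees. The number of distinct zeros and poles is bounded, since at most $|G|$ points lie over infinity. So the waves in the subsum are equivalent. ∎

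Thus a finite sum of waves is, in a unique way, a sum of pairwise inequivalent waves. We call these its *components*.

Put $O=\{y\in L:yM\subseteq M\}$. An $F$-linear operator on $M$ is *banded* if it sends each $\varphi_k$ to an element supported within a fixed distance of $k$. A banded operator has a banded adjoint. For $0\ne u\in M$, let $\operatorname{wd}(u)$ be the difference between the largest and the smallest value of $\gamma\cdot k$ on the support of $u$.

**Lemma 8.**

*i) The banded operators commuting with $F[x]$ are exactly the multiplications by elements of $O$. In particular, each $y\in O$ has an adjoint $y^\dagger\in O$.*

*ii) For nonzero $y\in O$ and $u\in M$,*

$$\operatorname{wd}(yu)-\operatorname{wd}(u)=\delta(y)+\delta(y^\dagger)\ge0.\tag{4}$$

*iii) Every wave $u$ with values in $L$ has class $\nu(u)$. In particular, $f_kf_\ell\sim f_{k+\ell}$.*

*Proof.* Let $B$ be banded and commute with $F[x]$. There is a constant $C$ with $\delta(Bu)\le\delta(u)+C$. Truncating the series $u/\varphi_0$ gives Laurent polynomials $h$ for which $\delta(u-h\varphi_0)\to-\infty$. Clearing the denominator of $h$ shows that

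$$\delta(Bu-hB\varphi_0)\le\delta(u-h\varphi_0)+C.$$

Hence $B$ is multiplication by $B\varphi_0/\varphi_0\in O$. The adjoint of $B$ also commutes with $F[x]$, because $q^\dagger=\bar q$.

Next we prove (4) for banded $y$. The largest index of $yu$ is $\nu(u)+\nu(y)$. Let $k_0$ be the smallest index of $u$. The largest index of $y^\dagger\varphi_\ell$ is $\ell+\nu(y^\dagger)$. So $\langle yu,\varphi_\ell\rangle=\langle u,y^\dagger\varphi_\ell\rangle$ vanishes when $\ell+\nu(y^\dagger)$ is smaller than $k_0$, and is nonzero when it equals $k_0$. This gives the equality in (4). The inequality follows by taking $u=\varphi_0$.

The argument applies to every admissible $\gamma$. Note that a bound on $\operatorname{wd}$ for $d$ independent admissible vectors bounds the diameter of the support.

Now let $0\neq y\in O$ and $k\in\mathbb Z^d$. Choose $k'\in\Lambda$ close to $k$. The $r+1$ elements $y$ and $f_{k'+i_j}/f_k$ have bounded height, so they satisfy a relation of bounded degree. The coefficient $q$ of $y$ in this relation is nonzero. Thus $qy\varphi_k$ has support of bounded diameter. By (4) for the banded operator $q$, so does $y\varphi_k$. That support contains $k+\nu(y)$, so $y$ is banded. This completes i) and ii).

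For iii), choose nonzero polynomials $q$ of bounded degree such that $qu$ and $q/u$ have no finite poles. Both are then integral over $F[x]$. The integral closure of $F[x]$ in $L$ and the module $M$ are finitely generated. Hence one fixed nonzero polynomial multiplies the integral closure into $O$, and we may assume that $qu,q/u\in O$. By (4),

$$\operatorname{wd}(qu\varphi_0)\le\operatorname{wd}(q^2\varphi_0),$$

which is bounded for every admissible $\gamma$. So $qu$ is a combination of boundedly many $f_\ell$ with $\ell\sim\nu(u)$. ∎

## V. The Weyl group of a sparse model

### A. The Galois action

**Proposition 9.** *The extension $L/F(x)$ is Galois. There is an injective homomorphism $\sigma\mapsto w_\sigma$ from $G$ to $GL_d(\mathbb R)$ such that*

$$\sigma(f_k)\sim f_{w_\sigma k}\tag{5}$$

*for every sequence $k$. For every sequence $c$ in $\mathbb N^d$, the polynomial $P_c$ has a component $t_c$ of class $c$. Its components are exactly the distinct conjugates of $t_c$.*

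*Proof.* By Lemma 5 i), $P_c$ is a combination of at most $K$ waves $f_k$ with $k\in c-\Sigma$, one of which is $f_c$. Group these terms by class. No group sums to zero, as the $f_k$ are independent over $F$. So the groups are the components of $P_c$. They lie in $L$, their classes have the form $c-s$ with $s\in\Sigma$, and one of them, $t_c$, has class $c$.

Each $\sigma\in G$ fixes $P_c$ and hence permutes its components. Thus $\sigma(f_c)\sim f_{c'}$ for some sequence $c'$. Every integer vector is a difference of two vectors in $\mathbb N^d$. By Lemma 8 iii), $\sigma(f_k)$ is therefore equivalent to some $f_{k'}$ for every sequence $k$.

The elements $f_kf_\ell/f_{k+\ell}$ have uniformly bounded height. So $k\mapsto\nu(\sigma f_k)$ is additive up to a bounded error. Such a map is at bounded distance from the linear map

$$w_\sigma k=\lim_{n\to\infty}2^{-n}\,\nu(\sigma f_{2^nk}).$$

This gives (5), which in turn implies $w_{\sigma\sigma'}=w_\sigma w_{\sigma'}$.

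We show next that $P_c$ has no further components. The map $u\mapsto g(u,\varphi_0)$ extends to an $F(x)$-linear functional on $L\varphi_0$. Hence there is a fixed $\theta\in L$ with

$$g(\varphi_k,\varphi_0)=\operatorname{Tr}_{L/F(x)}(\theta f_k)\qquad\text{for all }k.$$

Suppose that $\varphi_k$ occurs in $P_c\varphi_0$. By (3), $P_c$ occurs in $g(\varphi_k,\varphi_0)$. Therefore

$$\gamma\cdot c\le\delta\big(g(\varphi_k,\varphi_0)\big)\le\max_\sigma\gamma\cdot w_\sigma k+\text{const}.$$

Choose $\sigma$ attaining the maximum. Since $w_\sigma k$ is also the class of a component, $w_\sigma k\sim c-s$ for some sequence $s$ in $\Sigma$. The inequality bounds $\gamma\cdot s$, so $s$ is bounded. Thus $w_\sigma k\sim c$, as required.

Finally we determine the kernel of $\sigma\mapsto w_\sigma$. It contains $\operatorname{Gal}(\tilde L/L)$. By condition (a) and Lemma 5 ii), there is a sequence $c$ such that the polynomials $P_{c_n+i_j}$ satisfy no relation of degree at most $n$. A relation $\sum q_jt_{c+i_j}=0$ of bounded degree would give, by conjugation, the relation $\sum q_jP_{c+i_j}=0$. So there is none.

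The $r$ elements $t_{c+i_j}/t_{c+i_1}$ have bounded height. They are therefore independent over $F(x)$ and span $L$. If $w_\sigma=1$, then $\sigma$ fixes all of them. The kernel is thus $\operatorname{Gal}(\tilde L/L)$. Since it is a normal subgroup, $L=\tilde L$. ∎

We put $W=\{w_\sigma:\sigma\in G\}$.

### B. Reflections and the product formula

Apply Proposition 9 to the sequence $c_n=ny$ with $y\in\mathbb R^d_{\ge0}$. Since $wc\sim c-s$, the vector $y-wy$ lies in the real cone spanned by $S$. Hence

$$\gamma\cdot wy<\gamma\cdot y\quad\text{unless }wy=y.\tag{6}$$

So each orbit meets the orthant at most once.

For any sequence $k$, one of the polynomials $g(\varphi_k,\varphi_{i_j})$ is nonzero. Let $P_c$ occur in it. Then $\varphi_k$ occurs in $P_c\varphi_{i_j}$, and so $k\sim wc$ for some $w\in W$. Taking $k_n=ny$ shows that every orbit meets the orthant.

A point in a facet of the orthant is a limit of points outside it. It therefore lies in the image of the orthant under some $w\neq1$, and by (6) it is fixed by $w$. As $W$ is finite, a single $w\ne1$ fixes the hyperplane of that facet. This $w$ is a reflection.

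No mirror passes through the open orthant, again by (6). So the orthant is a chamber of the subgroup generated by all reflections in $W$. That subgroup is transitive on its chambers, which $W$ permutes. An element of $W$ preserving the orthant fixes it pointwise. Hence $W$ is a reflection group with chamber $\mathbb R^d_{\ge0}$. In particular,

$$|k-wk|\ge\min_jk_j\qquad(k\in\mathbb N^d,\ w\ne1).\tag{7}$$

Now take sequences $k,\ell$ in $\mathbb N^d$. Expand $P_kP_\ell$ in the basis, and group its terms $P_m$ according to $\sim$. The sum of the group containing $m$ is nonzero and $G$-invariant. By Proposition 9, its components have exactly the classes $wm$, $w\in W$. Different groups give disjoint sets of classes, because $y\mapsto y^+$ is Lipschitz.

On the other hand, multiplying the components of $P_k$ and $P_\ell$ produces only classes $w_1k+w_2\ell$. Hence $m\sim(k+w\ell)^+$ for some $w$. This holds for all sequences, which proves part i) of Theorem 2.

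Suppose in addition that $\min_j\ell_j\to\infty$ and $\min_jk_j/|\ell|\to\infty$. By (7), each class $k+w\ell$ arises from exactly one pair of components. It cannot cancel, and it lies in the orthant. So some $P_m$ with $m\sim k+w\ell$ occurs. This proves part ii), and $K\ge|W|$ follows.

Taking $\ell_n=ny$, we see that i) and ii) determine the orbit $Wy$ for every $y$ in the open orthant. They therefore determine the finite group $W$.

### C. The crystallographic restriction

It remains to find a lattice preserved by $W$. This does not follow from (5) alone, since rounding allows the $w_\sigma$ to have irrational entries.

Let $I$ be the set of prime divisors of $X$ over infinity. Choose a smooth projective resolution $X'\to X$. Let $I'$ consist of the strict transforms of the divisors in $I$ and of the exceptional divisors. We use two standard facts [17].

- Effective divisors of bounded degree on $X'$, with respect to an ample divisor, lie in finitely many numerical classes.
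- There is a divisor $H_0$ such that $H_0+D$ is linearly equivalent to an effective divisor whenever $D$ is a numerically trivial integral divisor.

For the second fact, take $H_0$ to be a canonical divisor plus a sufficiently ample one. Then use Kodaira vanishing and the numerical invariance of the Euler characteristic.

For $E\in I'$, the function $k\mapsto\operatorname{ord}_Ef_k$ is additive up to a bounded error. So it is at bounded distance from a real linear form $\lambda_E$. Put

$$\lambda(k)=\sum_{E\in I'}\lambda_E(k)\,E.$$

By Lemma 6 ii), the zeros and the poles of $f_k$ outside $I'$ are dominated by the pullback of a hypersurface of bounded degree. Their numerical classes are therefore bounded. Since $\operatorname{div}f_k$ is numerically trivial, the class of $\lambda(k)$ is bounded. By linearity it is zero.

Conversely, let $D$ be a numerically trivial integral combination of the divisors in $I'$. Choose $u_n\in L^\times$ with

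$$\operatorname{div}u_n=nD-H_0+B_n,\qquad B_n\ge0.$$

All $B_n$ are numerically equivalent to $H_0$, so their degrees are bounded. Hence $u$ is a wave. By Lemma 8 iii), $u\sim f_k$ for some sequence $k$. Comparing orders along $I'$ shows that $nD-\lambda(k_n)$ is bounded. Thus $D\in\lambda(\mathbb R^d)$.

The numerically trivial real combinations of $I'$ form a subspace defined over $\mathbb Q$. We have shown that this subspace is $\lambda(\mathbb R^d)$. So the image of

$$\lambda_I=(\lambda_E)_{E\in I}\colon\mathbb R^d\to\mathbb R^I$$

is defined over $\mathbb Q$ as well.

The map $\lambda_I$ is injective. Indeed, if $\lambda_I(y)=0$, then $f_{ny}$ has bounded height by Lemma 6 ii), and $y=0$ by Lemma 6 i). Finally, $G$ permutes $I$, and (5) gives $\lambda_{\sigma E}(w_\sigma y)=\lambda_E(y)$. Therefore $\lambda_I^{-1}(\mathbb Z^I)$ is a $W$-invariant lattice of rank $d$. This completes the proof of Theorem 2. ∎

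## VI. Models with fewer than $2|W|$ terms

We now assume $K<2|W|$ and prove Theorem 3.

### A. The waves are monomials

Let $c$ be a sequence with $\min_jc_j\to\infty$, and write $t=t_c$. By (7),

$$P_c=\sum_{\sigma\in G}\sigma(t)$$

has $|W|$ components. For every sequence $k$, Lemma 7 identifies $\sigma(t)\varphi_k$ with the part of $P_c\varphi_k$ whose indices are equivalent to $k+w_\sigma c$. As $k$ is arbitrary, $\sigma(t)\in O$ for almost all $n$.

The same description shows that $\sigma(t)^\dagger\varphi_0$ is supported within bounded distance of $-w_\sigma c$. So the elements $\sigma(t)^\dagger$ are waves of classes $-w_\sigma c$. They are the components of $\bar P_c$. Since $G$ permutes these components according to (5),

$$\sigma(t)^\dagger=\sigma(t^\dagger).\tag{8}$$

There are fewer than $2|W|$ terms in $P_c\varphi_0$. Hence $y\varphi_0$ is a single term for some $y=\sigma(t)$. By (4), every $y\varphi_k$ is then a multiple of $\varphi_{k+\nu(y)}$. So $y^\dagger y$ acts diagonally and is a constant in $F$.

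By (8), $t^\dagger t$ is constant too. Now (4) and a comparison of leading terms give $t\varphi_k=\varphi_{k+c}$ for all $k$.

Since the sequence was arbitrary, every $c$ with sufficiently large coordinates satisfies

$$f_cf_k=f_{c+k}\quad(k\in\mathbb Z^d),\qquad P_c=\sum_{\sigma\in G}\sigma(f_c).\tag{9}$$

Such $c$ generate $\mathbb Z^d$. Thus $f_k=z^k$ for all $k$, where $z_j=f_{e_j}$, and $M=F[z^{\pm1}]\varphi_0$.

The ring $F[z^{\pm1}]$ is integrally closed, has fraction field $L$, and is finite over $F[x]$ by Lemma 6 iii). It is therefore the integral closure of $F[x]$ in $L$. Consequently $G$ preserves it, with ring of invariants $F[x]$. Its units are the multiples of monomials. By (5), $\sigma(z^k)$ is a multiple of $z^{w_\sigma k}$, and $W$ preserves $\mathbb Z^d$.

### B. Identification of the basis

Formula (9) describes $P_c$ only far from the boundary. To reach all indices we determine $\tau$.

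Take a sequence $c$ as above. The component of class $0$ of $P_c\bar P_c$ is the constant $|W|\,t^\dagger t$. By Proposition 9, this component is also the sum of the terms of bounded index in the expansion of $P_c\bar P_c$. So no fixed $P_b$ with $b\ne0$ occurs in $P_c\bar P_c$. For each fixed $q\in\mathbb C[x]$ it follows that

$$\langle qP_c,P_c\rangle=\tau(q)\,\langle P_c,P_c\rangle.$$

Write $q=\sum_mq_mz^m$. By (9), $qP_c=\sum_mq_mP_{c+m}$. Hence $\tau(q)=q_0$. By linearity this holds on $F[x]$, and so

$$\langle q,q'\rangle=\frac{\langle q\varphi_0,q'\varphi_0\rangle}{\langle\varphi_0,\varphi_0\rangle}.\tag{10}$$

The invariants in $F[z^{\pm1}]$ are spanned by invariants whose exponents form a single $W$-orbit. By (6), the leading exponent of such an invariant is the point of its orbit in $\mathbb N^d$. Every $k\in\mathbb N^d$ is a leading exponent in $F[x]$. So for each such $k$ there is an invariant $C_k=z^k+\cdots$ with exponent set $Wk$.

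The $C_k$ are orthogonal by (10). Like the $P_k$, they have leading terms $x^k$ for the order defined by $\gamma$. Uniqueness in the Gram–Schmidt process gives $P_k=C_k$ for all $k$.

Let $\sigma_i$ correspond to the simple reflection $s_i$. For $j\ne i$, the invariance of $C_{e_j}$ gives $\sigma_i(z_j)=z_j$. Also $\sigma_i(z_i)=\chi_iz_iz^{-\alpha_i}$ for some $\chi_i\in F^\times$. The $\alpha_i$ are independent and $F$ is algebraically closed, so there is $\beta\in(F^\times)^d$ with $\beta^{\alpha_i}=\chi_i$ for all $i$.

In the variables $\zeta_j=z_j/\beta_j$ we have $\sigma(\zeta^k)=\zeta^{w_\sigma k}$. Therefore

$$P_k=\beta^k\,|Wk|\;T_k\!\left(\frac{P_{e_1}}{\beta_1|We_1|},\dots,\frac{P_{e_d}}{\beta_d|We_d|}\right).$$

The coefficients of these identities lie in the finitely generated algebra $\mathbb C[\beta_1^{\pm1},\dots,\beta_d^{\pm1}]\subseteq F$. By the Nullstellensatz, this algebra has a $\mathbb C$-homomorphism to $\mathbb C$. Applying it yields (2). ∎

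## VII. Application to the FCC lattice and future work

A Weyl group of rank $d$ has order at least $2^d$. The irreducible ones have orders $6$, $8$ and $12$ in rank two, and orders $24$ and $48$ in rank three. Theorems 2 and 3 therefore give the following.

**Corollary 10.** *Consider a $K$-sparse undirected model in $d$ variables, with Weyl group $W$.*

*i) One has $K\ge2^d$. If $K<2^{d+1}$, the model is a Chebyshev model.*

*ii) If $d=2$, $W$ is irreducible and $K<8$, it is the hexagonal model of [3].*

*iii) If $d=3$, $W$ is irreducible and $K<48$, it is the FCC model of [1].*

*In ii) and iii), models are identified by the changes allowed in (2) and by renumbering the coordinates.*

The FCC model is thus the sparsest undirected model in three variables with an irreducible Weyl group, and every other one needs at least twice as many terms. Moreover, whenever $K<2|W|$, the polynomials satisfy, after rescaling and a change of variables, the decomposition property on which the Cooley–Tukey-type algorithms of [1], [4] rest. Theorem 2 also rules out sparse undirected models whose convolution follows a fivefold or icosahedral pattern, however large $K$ is.

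We have not classified the models with $K\ge2|W|$. Remark 4 suggests that such a classification will involve Bernstein–Szegő weights. For these models we know that $W$ preserves a lattice, but we have not shown that it preserves the index lattice $\mathbb Z^d$ itself. We also do not know whether the bounded range required in Definition 1 follows from sparsity and the other two conditions.
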